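# FedMut Revisited: A Short Convergence Proof via One Estimate per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Although FedMut (Hu et al. 2024) changes Federated Averaging only in where the clients start each round, its convergence theorem is modelled on a step-by-step analysis that needs an auxiliary sequence and several lemmas. This paper proves the theorem by a single induction over rounds, without auxiliary lemmas. For smooth, strongly convex losses whose stochastic gradients have bounded second moments along the run, we obtain the published bound, with a smaller constant, for every mutation range $\alpha$ and every number $E\ge2$ of local steps. The same argument covers uniform client sampling and does not use the variance assumption. The restriction on $E$ cannot be dropped: for $E=1$, the published bound is false whenever $\alpha>8$. For $E=1$ we prove a corrected bound for all $\alpha$ and, separately, the published bound for $\alpha\le4$ under full participation and the variance assumption.

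## Introduction

Federated Averaging (FedAvg) (McMahan et al. 2017) alternates local stochastic gradient descent (SGD) with averaging on a server. FedMut (Hu et al. 2024) gives each client a different starting point, obtained by adding a randomly signed multiple of the latest global update to each layer. Its main theorem bounds the error after $T$ local steps by an explicit multiple of $1/T$, for smooth and strongly convex losses with bounded stochastic gradients.

The theorem is patterned on Li et al. (2020). That analysis follows a virtual average of the local models through every step, and it estimates data heterogeneity, gradient noise and client disagreement separately. Therefore, it is natural to ask *how much of this machinery the FedMut bound needs.*

Our answer is that none of these separate estimates is needed when $E\ge2$. The published constant then contains a term of order $E^2G^2$, where $G^2$ bounds the second moments of the stochastic gradients. This term is large enough to pay for all sources of error together, so a whole round can be handled as one inexact gradient step. Under the assumptions just described, the contributions are the following:

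- We prove the FedMut bound for all $E\ge2$ and all $\alpha$ directly from the definitions, replacing the factor $16+32\alpha^2$ by $12+16\alpha^2$ and deleting the variance and heterogeneity terms.
- The same proof allows $K$ of $N$ clients to be sampled uniformly in each round, and it gives a corrected bound for $E=1$.
- For $E=1$ with full participation and bounded variance, we show that the published bound holds for $\alpha\le4$ and can fail for every $\alpha>8$. We leave it undecided for $4<\alpha\le8$.

## Preliminaries

### Problem Definition

Client $i\in\{1,\dots,N\}$ has a differentiable loss $f_i:\mathbb R^d\to\mathbb R$. The objective $f=\frac1N\sum_i f_i$ has minimizer $w^\star$ and minimum $f^\star$. We write $u_t$ for the global model after $t$ local steps, and $u_0=w_1$ for the given initial model.

Consider a round of $e$ steps, $1\le e\le E$, that starts from $u=u_t$. Let $u^-$ be the preceding global model, with $u^-=u$ in the first round. The server selects a uniformly random set $\{c_1,\dots,c_K\}$ of $K$ clients, independently of the past. Client $c_k$ starts from $x^k_{t+1}=u+m^k$, where the mutations satisfy

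$$\sum_{k=1}^K m^k=0,\qquad \|m^k\|\le\alpha\|u-u^-\|,\qquad \alpha\ge0. \tag{1}$$

These are the properties on which Hu et al. base their theorem (their Equations 3 and 6). We use an inequality to include the unmutated model sent when $K$ is odd. Their dynamic preference variant violates the first property and is outside both their theorem and ours.

The clients compute $x^k_{s+1}=x^k_s-\eta_sg^k_s$ for $s=t+1,\dots,t+e$. Given everything that precedes it, $g_s^k$ has mean $\nabla f_{c_k}(x_s^k)$. The server then averages the final local models. Since the mutations cancel,

$$u_{t+e}=u-\sum_{s=t+1}^{t+e}\eta_s\bar g_s,\qquad \bar g_s=\frac1K\sum_{k=1}^K g_s^k. \tag{2}$$

In FedMut every round has $e=E$. Allowing shorter rounds lets us cover the different conventions for indexing the output.

### Related Work

The relevant analyses fall into three groups: virtual sequence-based, round-based, and single-machine analyses.

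The virtual sequence-based analyses study the average of the local models after every step (Stich 2019). For example, Li et al. (2020) combine a one-step lemma, a variance lemma and a divergence lemma, with further estimates for client sampling. Qu et al. (2023) sharpen this scheme, and Wang et al. (2021) give a compact version for convex losses. Hu et al. (2024) name Li et al. as their model and defer their proof to an appendix, which was not available to us.

The round-based analyses compare consecutive global models. Karimireddy et al. (2020) do so with a three-point inequality that they call perturbed strong convexity; see also Li and Lyu (2023). These works are the closest to ours in method, and we borrow both the viewpoint and the inequality, which appears below as (7). It also underlies the inexact oracles of Devolder, Glineur, and Nesterov (2014).

The single-machine analyses obtain a $1/t$ rate by expanding a squared distance and applying induction (Nemirovski et al. 2009; Rakhlin, Shamir, and Sridharan 2012). Our final step adapts this classical induction.

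The round-based results above avoid bounded gradients, but they require learning rates of order at most $1/(LE)$, which the FedMut schedule can exceed. Our observation is that, with bounded gradients, the single-machine induction runs from round to round under this schedule and already beats the published constant.

## Our Approach

### Motivation

The mutations cancel in the average, so they affect a round only through the points at which gradients are evaluated. These points are close to the global model because the current and previous rounds are both short. For a smooth convex loss, a gradient taken at a nearby point is almost as useful as one taken at the model itself. It is irrelevant whether the displacement comes from mutation, noise or heterogeneous data.

### Convergence Analysis

The assumptions are those of Hu et al. (2024).

**Assumption 1.** For all $i,x,y$: $f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\frac L2\|y-x\|^2$.

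**Assumption 2.** For some $\mu>0$ and all $i,x,y$: $f_i(y)\ge f_i(x)+\langle\nabla f_i(x),y-x\rangle+\frac\mu2\|y-x\|^2$.

**Assumption 3.** The stochastic gradients of client $i$ have variance at most $\sigma_i^2$. As usual, the clients draw their batches independently.

**Assumption 4.** $\mathbb E\|g_s^k\|^2\le G^2$ for every step $s$ of the run and every $k$.

As in Li et al. (2020), Assumption 4 concerns the iterates. Imposed on all of $\mathbb R^d$, it would contradict Assumption 2 and make the theorem vacuous (Khaled, Mishchenko, and Richtárik 2019). Throughout,

$$\kappa=\frac L\mu,\qquad \gamma=\max(8\kappa,E),\qquad \eta_s=\frac2{\mu(\gamma+s)}.$$

The published theorem concerns $K$ fixed clients, that is, $K=N$. It asserts that, for $T=nE$,

$$\mathbb E f(w_T)-f^\star\le\frac{\kappa}{\gamma+T-1}\left[\frac{2B}\mu+\frac{\mu\gamma}2\|w_1-w^\star\|^2\right], \tag{3}$$

$$B=\frac1{K^2}\sum_{i=1}^K\sigma_i^2+6L\Gamma+(16+32\alpha^2)(E-1)^2G^2.$$

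Here $\Gamma=f^\star-\frac1N\sum_i\min f_i\ge0$, following Li et al. The output $w_T$ is $u_T$ if $T$ counts steps. It is $u_{T-1}$, with one round shortened by a step, if $T$ counts iterates starting from $w_1$. Our results cover both readings.

**Theorem 1.** *Let Assumptions 1, 2 and 4 hold, with any $E\ge1$, $\alpha\ge0$ and $1\le K\le N$. Put $C=(3+4\alpha^2)E^2G^2$. Every global model $u_t$ satisfies*

$$\mathbb E f(u_t)-f^\star\le\frac{\kappa}{\gamma+t}\left[\frac{2C}\mu+\frac{\mu\gamma}2\|w_1-w^\star\|^2\right]. \tag{4}$$

*If $E\ge2$, then $C\le(12+16\alpha^2)(E-1)^2G^2\le B$, so the published bound (3) holds.*

Note that for $E=1$ the constant $B$ does not depend on $\alpha$. The next two statements show when this is justified. They are proved in the Appendix and are not used for Theorem 1.

**Proposition 1.** *Let $E=1$ and $\alpha>8$. There is a finite run of FedMut with $K=N=2$ that satisfies Assumptions 1–4 and violates (3).*

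**Proposition 2.** *Let $E=1$, $\alpha\le4$ and $K=N$. Under Assumptions 1–3, inequality (4) holds with $C$ replaced by $\sigma^2=K^{-2}\sum_i\sigma_i^2$. In particular, (3) holds.*

### Proof of Theorem 1

Write $|X|=(\mathbb E\|X\|^2)^{1/2}$, which is a norm on random vectors. Put $\Delta_t=|u_t-w^\star|^2$ and $v=4C/\mu^2+\gamma\Delta_0$. By Assumption 1, $\mathbb Ef(u_t)-f^\star\le\frac L2\Delta_t$, so (4) follows from

$$\Delta_t\le\frac v{\gamma+t}. \tag{5}$$

This holds at $t=0$. Assume it holds at the start $u=u_t$ of a round of $e$ steps. Set $a=\gamma+t$ and $\theta=2/(\mu a)$, so that $e\le a$ and $L\theta\le\frac14$.

❶ **Step 1 (Distances).** The learning rates are at most $\theta$ in this round. They are at most $2\theta$ in the previous round, whose indices satisfy $a\le\gamma+s+E\le2(\gamma+s)$. By (2), Assumption 4 and the triangle inequality, $|u_{t+e}-u|\le e\theta G$ and $|u-u^-|\le2E\theta G$. With (1), every point queried in this round therefore satisfies

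$$|x_s^k-u|\le D:=(1+2\alpha)E\theta G. \tag{6}$$

❷ **Step 2 (Directions).** Subtracting Assumption 2 at $y=w^\star$ from Assumption 1 at $y=u$, and dropping the $\mu$ term, gives

$$\langle\nabla f_i(x),u-w^\star\rangle\ge f_i(u)-f_i(w^\star)-\tfrac L2\|x-u\|^2. \tag{7}$$

Take $i=c_k$ and $x=x_s^k$, average over $k$, and take expectations. The gradients are conditionally unbiased and the selected set is uniform and independent of $u$. Hence, by (6) and the strong convexity of $f$,

$$2\,\mathbb E\langle\bar g_s,u-w^\star\rangle\ge2\big(\mathbb Ef(u)-f^\star\big)-LD^2\ge\mu\Delta_t-LD^2. \tag{8}$$

❸ **Step 3 (Induction).** The sum $H$ of the learning rates in this round satisfies $\frac{2e}{\mu(a+e)}\le H\le e\theta$. Expand $|u_{t+e}-w^\star|^2$ using (2), and apply Step 1 and (8):

$$\Delta_{t+e}\le(1-\mu H)\Delta_t+LHD^2+e^2\theta^2G^2\le\frac{a-e}{a+e}\,\Delta_t+\frac e2\,\theta^2C.$$

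The second inequality uses $LH\le e/4$, $(1+2\alpha)^2\le2+8\alpha^2$ and $e\le E^2$. Since $\theta^2C\le v/a^2$ and $a+e\le2a$, the induction hypothesis yields

$$\Delta_{t+e}\le\frac{(a-e)v}{a(a+e)}+\frac{ev}{a(a+e)}=\frac v{a+e}.$$

This proves (5), and thus (4). The last assertion follows from $E\le2(E-1)$ for $E\ge2$. ∎

## Discussion

**Simplicity.** Table 1 lists the devices used by the closest FedAvg analyses, each of which would still need a mutation estimate to apply to FedMut. Our proof uses none of them, and mutation costs only the term $2\alpha$ in (6). Client sampling needs no estimate because (8) evaluates the losses at $u$, which is fixed before the clients are drawn.

| Analysis | Virtual sequence | Separate noise estimate | Separate sampling estimate | Needs $\eta=O(1/(LE))$ |
|---|---|---|---|---|
| Li et al. (2020) | yes | yes | yes | no |
| Qu et al. (2023) | yes | yes | yes | no |
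| Wang et al. (2021) | yes | yes | not treated | no |
| Karimireddy et al. (2020) | no | yes | yes | yes |
| Theorem 1 | no | no | no | no |

Table 1: Devices used in the convergence proofs.

**Limitations.** Like (3) for $E\ge2$, Theorem 1 has a leading term that does not decrease with the number of clients. The finer FedAvg analyses obtain such a decrease, and we do not claim to recover it.

## Conclusion

This paper proved the FedMut bound for $E\ge2$, under its original assumptions and with a smaller constant, by treating each round as one inexact gradient step. For $E=1$, the published bound holds when $\alpha\le4$, which includes the value used in the main experiments of Hu et al. (2024). It is false in general, and Theorem 1 supplies a replacement valid for every $\alpha$.

## Appendix: One Local Step

Here $E=1$, so $\gamma=8\kappa\ge8$. Write $\delta_t=u_t-u_{t-1}$ and $\delta_0=0$.

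### Proof of Proposition 1

Take $d=1$, $f_1(x)=x^2/2$, $f_2(x)=\kappa x^2/2$, $w_1=1$ and exact gradients. Then $\mu=1$, $L=\kappa$ and $B=0$. A finite run visits only finitely many possible points, so Assumption 4 holds for some $G$. Since $f(x)=(\kappa+1)x^2/4$, the bound (3) would give $\mathbb Eu_t^2\le2$ for all $t$, and hence $\mathbb E\delta_t^2\le8$.

The two mutations in round $t$ are $\pm\varepsilon_t\alpha\delta_{t-1}$, where $\varepsilon_t$ is a fair sign independent of the past. Therefore,

$$\delta_t=-\frac{\kappa+1}{8\kappa+t}\,u_{t-1}+\varepsilon_t\,\alpha\,\frac{\kappa-1}{8\kappa+t}\,\delta_{t-1}.$$

Thus $\delta_1^2\ge\frac1{64}$ and $\mathbb E\delta_t^2\ge\alpha^2\big(\frac{\kappa-1}{8\kappa+t}\big)^2\,\mathbb E\delta_{t-1}^2$. For each fixed $t$,

$$\liminf_{\kappa\to\infty}\mathbb E\delta_t^2\ge\frac1{64}\Big(\frac\alpha8\Big)^{2(t-1)}.$$

Choose $t$ so that the right side exceeds $8$, and then take $\kappa$ large. This contradicts $\mathbb E\delta_t^2\le8$. ∎

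### Proof of Proposition 2

We use co-coercivity (Nesterov 2004, Theorem 2.1.5). If $h$ is convex and satisfies Assumption 1 with constant $\ell>0$, then for all $x,y$,

$$\|\nabla h(x)-\nabla h(y)\|^2\le\ell\,\langle\nabla h(x)-\nabla h(y),x-y\rangle.$$

Translate so that $w^\star=0$. Fix $t\ge1$ and set

$$\tau=\gamma+t\ge9,\qquad r=\mu\eta_t=\frac2\tau,\qquad \lambda=\frac14-r>0,\qquad u=u_{t-1}.$$

Let $x_i$ be the mutated model of client $i$. The function $h_i=\eta_tf_i-\frac r2\|\cdot\|^2$ is convex and $\lambda$-smooth, since $\eta_tL\le\frac14$. For $p_i=\nabla h_i(x_i)-\nabla h_i(0)$, co-coercivity reads $\|p_i-\frac\lambda2x_i\|^2\le\frac{\lambda^2}4\|x_i\|^2$. By (1), the $x_i$ have average $u$ and average squared norm at most $\|u\|^2+16\|\delta_{t-1}\|^2$. Jensen's inequality then shows that $p=\frac1K\sum_ip_i$ satisfies

$$\|p\|^2\le\lambda\langle p,u\rangle+4\lambda^2\|\delta_{t-1}\|^2. \tag{9}$$

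Because $\nabla f(0)=0$, the mean of $\delta_t$, given the past and the mutations, is $-(p+ru)$. By Assumption 3, the noise around this mean has second moment at most $\eta_t^2\sigma^2$. Define

$$\omega_t=2-\frac9{\gamma+t},\qquad \Psi_t=\mathbb E\|u_t\|^2+\omega_t\,\mathbb E\|\delta_t\|^2.$$

Put $b=1+\omega_t\in[2,3]$, $q=1-br>0$ and $\rho=1-2r+br^2$. Expanding the squares gives

$$\Psi_t\le\mathbb E\big[\rho\|u\|^2-2q\langle p,u\rangle+b\|p\|^2\big]+b\eta_t^2\sigma^2.$$

We have $b\lambda\le2q$, because $b(\frac14+r)\le2$. Hence (9) gives

$$-2q\langle p,u\rangle+b\|p\|^2\le8q\lambda\|\delta_{t-1}\|^2.$$

Moreover, $q\le\rho$ and $8\lambda=2-16/\tau\le\omega_{t-1}$. It follows that $\Psi_t\le\rho\Psi_{t-1}+b\eta_t^2\sigma^2$.

Let $v=4\sigma^2/\mu^2+\gamma\|w_1\|^2$, so that $\Psi_0\le v/\gamma$ and $\eta_t^2\sigma^2\le v/\tau^2$. If $\Psi_{t-1}\le v/(\tau-1)$, then

$$\Psi_t\le v\,\frac{\tau^2-4\tau+b(\tau+3)}{\tau^2(\tau-1)}\le\frac v\tau,$$

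since $b(\tau+3)=3\tau-27/\tau\le3\tau$. By induction, $\mathbb E\|u_t\|^2\le v/(\gamma+t)$ for all $t$. Multiplying by $L/2$ proves (4) with $\sigma^2$ in place of $C$, and $\sigma^2\le B$ gives (3). ∎
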